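# When Is Every Mode Accurate? Learning Pathway Weights from Marginal Posteriors under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathway information is often brought into high-dimensional regression by letting the prior variance of each coefficient be a sum of $q$ unknown pathway weights. The weights are fitted by ascent methods, which may stop at any of many local modes. We study the Gaussian marginal likelihood of the weights under independent gamma priors, and show that the gamma shape $\alpha$ decides whether all modes can be trusted. Suppose that the noise variance is known, that the gamma rate is small enough, and that the standardized coefficients and errors are independent, with bounded densities and fourth moments. If $\alpha\ge Cq\log(2q)$, then with high probability every mode has prediction regret $O(\alpha q)$ relative to the best linear predictor that knows the weights. An explicit term is added when the variances are misspecified. The constants do not depend on the design, the overlap of the pathways, the sample size or the number of genes. If instead $\alpha\le cq/\log q$, some designs have modes with regret $\exp(cq/\alpha)$. The smallest worst-mode regret over all shapes is of order $q^2$, up to logarithmic factors. As consequences we obtain a guarantee for a standard MM algorithm from any starting point, and a rule for pathway selection that needs no eigenvalue condition.

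**Keywords:** Empirical Bayes, Minorization-maximization, Multimodality, Overlapping groups, Variance components

## 1 Introduction

Genomic predictors usually come with annotations, such as membership in pathways. A flexible way to use them is to let the data decide how strongly the genes of each pathway should be shrunk. Rockova and Lesaffre (2014) did so by regressing the scale of a normal-exponential-gamma (NEG) prior on the membership matrix, with gamma priors on the pathway weights. Related constructions are common in co-data learning (van de Wiel et al. 2019; Velten and Huber 2021) and in the partitioning of heritability (Finucane et al. 2015). Rockova and Lesaffre noted that the posterior is multimodal, so that the output of their EM algorithm may depend on its starting value. They suggested restarts and annealing, and used a gamma shape of one throughout.

With their inverse link, the covariance matrix of the response is linear in the pathway weights. Learning the weights is therefore a problem of variance components (Hartley and Rao 1967), where multimodality is an old difficulty (Liu and Hodges 2003; Gross et al. 2012). The classical theory supplies a consistent root of the likelihood equations (Miller 1977; Jiang 1996) or treats the global maximizer (Jiang 1997), under conditions on a sequence of designs. Dicker and Erdogdu (2017) gave finite-sample results for two components. Zhou et al. (2019) proved that a minorization-maximization (MM) algorithm converges to a Karush–Kuhn–Tucker point, but did not assess the statistical quality of that point.

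The closest global result that we know of is due to Zwiernik et al. (2017). They show that the likelihood of a linear covariance model is concave on a large region, provided the number of independent replicates of the response vector exceeds a multiple of its dimension. In regression only one replicate is available. On the selection side, guarantees for the group LASSO rest on restricted eigenvalue conditions (Lounici et al. 2011). Those for learned penalties in Rognon-Vael et al. (2025) concern a fixed number of disjoint blocks and also involve eigenvalues of the design.

In this paper we ask when *every* mode is accurate, for *every* design. The answer lies in the shape $\alpha$ of the gamma prior. Chung et al. (2013) recommended a small shape above one to keep variance estimates away from zero. We show that a shape of order $q\log q$ does much more. Under independence, moment and density conditions, with known noise variance and a small gamma rate, it forces all stationary points to predict within $O(q^2\log q)$ noise variances of the oracle linear predictor. This holds whatever the sample size, the collinearity and the overlap. A shape of smaller order than $q/\log q$ admits modes whose regret is superpolynomial in $q$. No shape improves the worst-mode bound by more than a factor $\log^2q$.

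Our results concern the Gaussian marginal likelihood, used as a working likelihood for coefficients that may be heavy-tailed. They do not concern the joint mode in coefficients and weights that Rockova and Lesaffre compute. Randomness of the coefficients is essential: it takes the place of conditions on the design.

The paper is organized as follows. Section 2 states the model and Section 3 the algorithm. Section 4 contains the main theorem and its converse. Section 5 treats pathway selection and Section 6 concludes. The longer proofs are in the appendices.

## 2 Model Formulation

Let $X$ be an arbitrary fixed $n\times p$ matrix. Let $Z$ be a binary $p\times q$ membership matrix with rows $Z_j'$. Pathways may overlap, and an intercept is a pathway containing all genes. For an unknown $b^*\in[0,\infty)^q$ and a known $\sigma>0$ we observe

$$Y=X\beta+\sigma(\varepsilon_{p+1},\dots,\varepsilon_{p+n})',\qquad \beta_j=(Z_j'b^*)^{1/2}\varepsilon_j\quad(j\le p). \tag{1}$$

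We assume throughout:

**(A)** The $\varepsilon_j$ are independent and centered. They have densities bounded by $\kappa$ and satisfy $\mathsf E\varepsilon_j^4\le\kappa$.

We call the model *correctly specified* if all the $\varepsilon_j$ have variance one. This covers Gaussian and Laplace coefficients. It also covers the NEG prior with inverse link and NEG shape $a>2$. Under that prior $\tau_j^2$ is $Z_j'b$ times the ratio of independent $\mathrm{Exp}(1)$ and $\Gamma(a,1)$ variables, so (1) holds after absorbing $\sigma^2/(a-1)$ into $b$.

Let $K_k=X\,\mathrm{diag}(Z_{1k},\dots,Z_{pk})X'$, and put

$$V(b)=\sigma^2I+\sum_{k=1}^qb_kK_k,\qquad V_*=V(b^*),\qquad g=V_*^{-1/2}Y .$$

Then $g=Q\varepsilon$ for a fixed matrix $Q$ with $QQ'=I$. Write $\Sigma=\mathrm{Cov}(g)$ and measure misspecification by

$$D=\|\Sigma-I\|_F^2 .$$

It vanishes under correct specification and never exceeds $\sum_j(\mathrm{Var}\,\varepsilon_j-1)^2$.

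We give the weights independent gamma priors with shape $\alpha\ge1$ and rate $\gamma>0$, and set $\nu=2(\alpha-1)$. With the working likelihood $\mathrm N(0,V(b))$, minus twice the log posterior is, up to a constant,

$$F(b)=\log\det V(b)+Y'V(b)^{-1}Y-\nu\sum_k\log b_k+2\gamma\sum_kb_k. \tag{2}$$

A *mode* is a local minimum of $F$ on $[0,\infty)^q$. Modes exist because $F$ is coercive. With $u=V(b)^{-1}Y$,

$$b_k\partial_kF(b)=b_k\operatorname{tr}\{V(b)^{-1}K_k\}-b_k\,u'K_ku-\nu+2\gamma b_k. \tag{3}$$

Given $b$, the signal $X\beta$ is estimated by the generalized ridge fit $\hat f(b)=Y-\sigma^2V(b)^{-1}Y$. Under correct specification, $\hat f(b^*)$ is the best linear predictor, and it is the posterior mean if $\varepsilon$ is Gaussian. We define the regret

$$\mathrm{Reg}(b)=\sigma^{-2}\|\hat f(b)-\hat f(b^*)\|^2 .$$

To compare weights, let $\varphi(x)=x^2$ for $|x|\le1$ and $\varphi(x)=2|x|-1$ otherwise. For symmetric $A$ put $\Phi(A)=\sum_i\varphi(\lambda_i(A))$, and define

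$$h(b';b)=\Phi\big(V(b)^{-1/2}V(b')V(b)^{-1/2}-I\big).$$

This function is convex in $b'$. Near $b$ it is twice the squared distance in the Gaussian Fisher metric.

For matrices, $\|\cdot\|$ is the operator norm. The letter $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line.

## 3 MM Algorithm for the Pathway Weights

In this section $\alpha>1$. Our guarantees do not require exact convergence.

**Definition 3.1.** *A point $b\in(0,\infty)^q$ is near-stationary if $|b_k\partial_kF(b)|\le\nu/2$ for all $k$.*

Every mode is near-stationary. To find such a point we use the MM algorithm of Zhou et al. (2019), with the prior included. At the current $b$, compute $w_k=\operatorname{tr}\{V(b)^{-1}K_k\}+2\gamma$ and $z_k=b_k^2u'K_ku$. Then update all the weights by

$$b_k\leftarrow\frac{\nu+\sqrt{\nu^2+4w_kz_k}}{2w_k}. \tag{4}$$

**Theorem 3.1.** *Let $b^{(0)}$ have positive entries, and put $\mathcal G=F(b^{(0)})-n\log\sigma^2-q\min_{t>0}(2\gamma t-\nu\log t)$. Iteration (4) reaches a near-stationary point within $1+C\mathcal G(n+\nu+\mathcal G)/\nu^2$ steps.*

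*Proof.* Concavity of $\log\det$ gives a linear upper bound for the first term of (2). Moreover,

$$Y'V(b')^{-1}Y\le\sigma^2\|u\|^2+\sum_kz_k/b_k',$$

with equality at $b'=b$ (Zhou et al. 2019). Hence, up to a constant, $\sum_k(w_kb_k'+z_k/b_k'-\nu\log b_k')$ majorizes $F$ at $b$, and (4) minimizes it.

In the variable $x=\log(b_k'/b_k)$, the $k$-th summand is $f(x)=Ae^x+Be^{-x}-\nu x$ plus a constant. Here $A=w_kb_k$, $B=z_k/b_k$ and $f'(0)=b_k\partial_kF(b)$. Put $S=A+B+\nu$, so that $|f'(0)|\le S\le2A+|f'(0)|$. Since $f''\le eS$ on $[-1,1]$, the step $x=-f'(0)/(eS)$ lowers $f$ by at least $f'(0)^2/(2eS)$. If $|f'(0)|>\nu/2$, this is at least $\nu^2/\{4e(4A+\nu)\}$.

The objective never increases. So $y=2\gamma b_k/\nu$ satisfies $\nu(y-1-\log y)\le\mathcal G$, whence $2\gamma b_k\le2\nu+2\mathcal G$ and $A\le n+2\nu+2\mathcal G$. The total decrease of $F$ is at most $\mathcal G$, which gives the claim. ∎

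**Remark 3.1.** If we start at the prior mode $b_k^{(0)}=\nu/(2\gamma)$ and this exceeds $\max_kb_k^*$, then $\mathcal G\le\|g\|^2+\log\det\{V(b^{(0)})/\sigma^2\}$. A very small rate $\gamma$ therefore enters the iteration bound only through $\log(1/\gamma)$.

## 4 Some Properties of the Posterior Modes

### 4.1 Large Shape Parameters

**Theorem 4.1.** *Assume (A). There are constants $C_0,C_1$, depending only on $\kappa$, with the following property. Let $\alpha\ge C_0q\log(2q)$ and put*

$$\Psi=\alpha q+\gamma\|b^*\|_1+D .$$

*With probability at least $1-C_1\alpha^{-1/2}$, every near-stationary point $b$ satisfies*

*(a) $\mathrm{Reg}(b)\le C_1\Psi$;*

*(b) $h(b^*;b)\le C_1\Psi$;*

*(c) $\sum_kb_k^*/b_k\le C_1\Psi/\alpha$.*

Under correct specification and $\gamma\|b^*\|_1\le\alpha q$, the smallest permitted shape gives regret $O(q^2\log(2q))$. Part (c) then says that no weight is underestimated by more than a factor $O(q)$. This holds even when the weights are not identifiable.

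The proof tests stationarity in the direction of the truth, as is usual for nonconvex M-estimators (Loh and Wainwright 2015). Restricted strong convexity is not available here. Its role is played by the next proposition, which is proved in Appendix B.

**Proposition 4.1.** *Assume (A). Let $\mathcal L$ be a fixed linear space of symmetric $n\times n$ matrices, of dimension at most $q$. For $\Delta\in\mathcal L$ with $I+\Delta\succ0$, write*

$$M=(I+\Delta)^{-1},\qquad E=M-I,\qquad\omega=\|Eg\|,\qquad\lambda=\max(1,\|M\|).$$

*Let $m\ge Cq\log(2q)$ be an integer. With probability at least $1-Cm^{-1/2}$, all such $\Delta$ satisfy*

$$\operatorname{tr}E-g'Eg\le\tfrac12\omega^2+C(m\lambda+mq+D), \tag{5}$$

$$\Phi(E)\le C(\omega^2+m\lambda+mq). \tag{6}$$

The troublesome term is $m\lambda$. It reflects the possibility that $V(b)$ is far too small in a few directions in which the data happen to be small as well. The gamma prior cancels this term.

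*Proof of Theorem 4.1.* Let $\mathcal L$ be the span of the matrices $V_*^{-1/2}K_kV_*^{-1/2}$. Take $\Delta=V_*^{-1/2}V(b)V_*^{-1/2}-I\in\mathcal L$, so that $M=V_*^{1/2}V(b)^{-1}V_*^{1/2}$. Put $r_k=b_k^*/b_k$ and $r=\sum_kr_k$. Since $V_*\preceq(1+r)V(b)$, we have $\lambda\le1+r$.

Multiply (3) by $1-r_k$ and sum over $k$. We use the identities

$$\operatorname{tr}\{V(b)^{-1}(V(b)-V_*)\}=-\operatorname{tr}E,\qquad u'\{V_*-V(b)\}u=g'(M^2-M)g=\omega^2+g'Eg .$$

They give

$$\sum_k(1-r_k)\,b_k\partial_kF(b)=\omega^2+g'Eg-\operatorname{tr}E+\nu(r-q)+2\gamma(\|b\|_1-\|b^*\|_1).$$

At a near-stationary point the left side is at most $\nu(q+r)/2$. Therefore

$$\omega^2+\tfrac12\nu r\le\operatorname{tr}E-g'Eg+\tfrac32\nu q+2\gamma\|b^*\|_1. \tag{7}$$

Apply Proposition 4.1 with $m=\lfloor\nu/(4C)\rfloor$, where $C$ is the constant in (5). This is permitted when $C_0$ is large. Then $Cm\lambda\le\nu(1+r)/4$, and (5) and (7) yield

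$$\tfrac12\omega^2+\tfrac14\nu r\le C\Psi .$$

This proves (c). Part (b) follows from (6), because $h(b^*;b)=\Phi(E)$. Finally $\hat f(b^*)-\hat f(b)=\sigma^2V_*^{-1/2}Eg$ and $V_*\succeq\sigma^2I$. So $\mathrm{Reg}(b)\le\omega^2$, which proves (a). ∎

Let $S$ be the set of genes that lie in some pathway with $b_k^*>0$.

**Corollary 4.1.** *In Theorem 4.1, assume correct specification and $\gamma\|b^*\|_1\le\alpha q$. Put $\mathrm{df}=\operatorname{tr}(I-\sigma^2V_*^{-1})$, which is at most $\operatorname{rank}X_S$. With probability at least $1-C\alpha^{-1/2}$, every near-stationary $b$ satisfies*

$$\|\hat f(b)-X\beta\|\le\sigma\big(\sqrt{\mathrm{df}}+C\sqrt{\alpha q}\big).$$

*Proof.* The vector $\hat f(b^*)-X\beta$ is linear in $\varepsilon$, with covariance $\sigma^2(I-\sigma^2V_*^{-1})\preceq\sigma^2I$. Its squared norm thus has mean $\sigma^2\mathrm{df}$ and variance at most $C\sigma^4\mathrm{df}$. Combine Chebyshev's inequality with Theorem 4.1(a). ∎

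**Remark 4.1.** The proofs of (b), (c) and the bound $\omega^2\le C\Psi$ use only two facts. One is that $V(b)=K_0+\sum_kb_kK_k$ with all $K_k\succeq0$. The other is that $Y=L\varepsilon$ with $LL'=V_*\succ0$. These conclusions therefore hold in any such variance component model. This includes unknown noise variance (take $K_0=0$ and add the component $I$) and the restricted likelihood (replace $Y$ by error contrasts).

### 4.2 The Shape Parameter Cannot Be Much Smaller

**Theorem 4.2.** *There are absolute constants $c>0$ and $q_0$ such that the following holds for all $q\ge q_0$ and $\gamma>0$. Let $\sigma=1$ and let $\varepsilon$ be standard Gaussian.*

*(a) If $1\le\alpha\le cq/\log q$, there is a design for which, with probability at least $0.9$, some mode has $\mathrm{Reg}(b)\ge\exp(cq/\alpha)$.*

*(b) If $\alpha\ge2$, there is a design for which, with probability at least $0.9$, every mode has $\mathrm{Reg}(b)\ge c\alpha q$.*

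*In both cases the pathways are disjoint and $\gamma\|b^*\|_1\le1$. Consequently, for every $\alpha\ge1$ there is a design for which, with probability at least $0.9$, some mode has regret at least $c^2q^2/(2\log q)$.*

*Proof.* Multiplying $X$ by $t$ and dividing $b$ and $b^*$ by $t^2$ has the same effect as replacing $\gamma$ by $\gamma/t^2$. We may therefore take $\gamma$ as small as we please. Part (a) is proved in Appendix C.

For (b), let $b^*=0$. Let the $K_k$ project onto $q$ orthogonal blocks of dimension $\lfloor\nu\rfloor$, with $n=q\lfloor\nu\rfloor$. If $0<b_k\le1$ and $\gamma\le1/4$, the right side of (3) is at most $\nu/2-\nu+2\gamma<0$. So every mode has all $b_k>1$, and $\mathrm{Reg}(b)\ge\|Y\|^2/4$. This exceeds $\alpha q/16$ with probability at least $0.9$.

For the last statement, use (a) when $\alpha\le cq/(2\log q)$ and (b) otherwise. ∎

## 5 Hierarchical Variable Selection

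Rockova and Lesaffre select pathways first, and then genes within the selected pathways. Theorem 4.1 gives a finite-sample version of the first step. Fix any near-stationary $b$, and form the convex set

$$\mathcal C=\{b'\ge0:\ h(b';b)\le2C_1\alpha q\}.$$

Let $\widehat{\mathcal A}$ consist of the pathways $k$ such that $b_k'>0$ for all $b'\in\mathcal C$. Finding it requires $q$ convex programs.

For positive definite $V,V'$, put $d(V,V')=\sum_i\min(\log^2\mu_i,1)$, where the $\mu_i$ are the eigenvalues of $V^{-1}V'$. The distinctness of pathway $k$ is

$$\delta_k=\inf\{d(V(b'),V_*):\ b'\ge0,\ b_k'=0\}.$$

**Theorem 5.1.** *In Theorem 4.1, assume $\gamma\|b^*\|_1+D\le\alpha q$. On the event of that theorem, $b^*\in\mathcal C$ and*

$$\{k:\delta_k>64C_1\alpha q\}\subseteq\widehat{\mathcal A}\subseteq\{k:b_k^*>0\}.$$

*Proof.* Theorem 4.1(b) gives $b^*\in\mathcal C$, and hence the second inclusion.

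By the Courant–Fischer theorem, eigenvalues in decreasing order satisfy

$$\lambda_{2i-1}(V^{-1}V')\le\lambda_i(V^{-1}W)\,\lambda_i(W^{-1}V').$$

Using this for $(V,V')$ and for $(V',V)$ gives $d(V,V')\le4d(V,W)+4d(W,V')$. Also $d(V(b),V(b'))\le4h(b';b)$. If $k\notin\widehat{\mathcal A}$, some $b'\in\mathcal C$ has $b_k'=0$. Taking $W=V(b)$ gives $\delta_k\le16\cdot4C_1\alpha q$. ∎

Some condition on $\delta_k$ is unavoidable. For Gaussian data and $d(V(b'),V_*)<1$, the Kullback–Leibler divergence between the two laws is at most $d/2$. So no test reliably detects a pathway with small $\delta_k$.

At high signal-to-noise ratio, the condition reduces to counting genes.

**Corollary 5.1.** *Assume the conditions of Corollary 4.1, and let $r>64C_1\alpha q$. Suppose that any $n$ or fewer columns of $X$ are linearly independent, and that $n\ge|S|+r$. Suppose also that, for each $k$ with $b_k^*>0$, every union of pathways other than $k$ differs from $S$ in at least $r$ genes. Then for all sufficiently small $\sigma$, we have $\widehat{\mathcal A}=\{k:b_k^*>0\}$ with probability at least $1-C_1\alpha^{-1/2}$.*

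*Proof.* It suffices to show that $\delta_k\ge r$ for small $\sigma$ whenever $b_k^*>0$. Otherwise, along some sequence $\sigma\to0$, there are $b'$ with $b_k'=0$ and $d(V(b'),V_*)<r$. Pass to a subsequence on which every $b_l'/\sigma^2$ converges in $[0,\infty]$. Let $S'$ be the union of the pathways with infinite limit. Let $U$ and $U'$ be the column spaces of $X_S$ and $X_{S'}$.

The ratio $x'V_*x/x'V(b')x$ tends uniformly to infinity on $(U+U')\cap U'^\perp$. It tends uniformly to zero on $(U+U')\cap U^\perp$. Hence eventually

$$d(V(b'),V_*)\ge2\dim(U+U')-\dim U-\dim U'.$$

The right side equals $|S\triangle S'|$ if $|S\cup S'|\le n$, and is at least $n-|S|$ otherwise. In either case it is at least $r$, a contradiction. ∎

The sample size in Corollary 5.1 exceeds the number of genes in active pathways by only $O(q^2\log(2q))$, however large $p$ is. The second step can then use least squares on $X_S$. How small $\sigma$ must be does depend on $X$ and $b^*$.

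## 6 Discussion

We have shown that the hyperprior alone can make multimodality harmless in the marginal estimation of pathway weights. With shape of order $q\log q$, the MM algorithm may be started anywhere and stopped at a rough tolerance. With the customary constant shape, exponentially bad modes exist for some designs.

The results have clear limits. The constants are not optimized, and the bounds are informative only when $n$ is large compared with $q^2\log q$. The benchmark is the best linear predictor, so the additional gain from nonlinear shrinkage under a NEG prior is not captured. Condition (A) excludes an atom at zero within an active pathway. Finally, Theorem 4.2 concerns the worst mode under a common gamma prior. It does not rule out smaller regret for a particular mode or for another estimator.

## Appendix A: Inequalities for a Fixed Matrix

We use three published results.

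* **(R1)** If a vector has independent coordinates with densities at most $\kappa$, its orthogonal projection onto any $l$-dimensional subspace has density at most $(C'\kappa)^l$, with $C'$ absolute (Rudelson and Vershynin 2015).
* **(R2)** If $f$ is an $L$-Lipschitz function of a standard Gaussian vector and $2L^2<1$, then $\log\mathsf Ee^{f^2}\le\mathsf Ef^2/(1-2L^2)$ (Aida et al. 1994; Bobkov and Götze 1999).
* **(R3)** If $s\ge v$, then $s$ real polynomials of degree at most $N$ in $v$ variables take at most $(8eNs/v)^v$ sign patterns in $\{-,0,+\}^s$ (Warren 1968; Goldberg and Jerrum 1995).

Under (A), every variance lies in $[1/(12\kappa^2),\sqrt\kappa]$. Hence $\|\Sigma\|$ and $\|\Sigma-I\|$ are at most $C$. Put

$$\mathcal Q(A)=g'Ag-\operatorname{tr}(A\Sigma).$$

Let $s_1(A)\ge s_2(A)\ge\dots$ be the singular values of $A$, with $s_i=0$ for $i>n$.

**Lemma A.1.** *Let $A$ be a fixed $n\times n$ matrix and let $t>0$.*

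*(a) $\mathsf E\|Ag\|^2+\mathsf E\mathcal Q(A)^2\le C\|A\|_F^2$.*

*(b) If $A\succeq0$, then $\mathcal Q(A)\ge-C\sqrt t\,\|A\|_F$ with probability at least $1-e^{-t}$.*

*(c) If $A$ is symmetric and $l\ge1$ is an integer, then with probability at least $1-e^{-t}$,*

$$\Big(l\,s_l^2+\sum_{i>l}s_i^2\Big)^{1/2}\le Ce^{t/l}\|Ag\|.$$

*Proof.* Part (a) follows by expanding the squares, since $\|Q'AQ\|_F=\|A\|_F$.

(b) Let $\eta$ be the vector of standardized $\varepsilon_j$. Its fourth moments are at most some $\kappa'$ with $1\le\kappa'\le C$. By Chernoff's bound, it suffices to prove that for every $G\succeq0$,

$$\log\mathsf E\exp\{-(\eta'G\eta-\operatorname{tr}G)/2\}\le C\|G\|_F^2. \tag{8}$$

Deleting the eigenvalues of $G$ above $1/8$ lowers $\eta'G\eta$, and changes the trace by at most $8\|G\|_F^2$. We may therefore assume $\|G\|\le1/8$.

Let $\phi_j$ be the characteristic function of $\eta_j$, and let $\tilde\eta_j$ be an independent copy of $\eta_j$. Then

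$$|\phi_j(x)|^2=\mathsf E\cos\{x(\eta_j-\tilde\eta_j)\}\le1-x^2+\kappa'x^4/3 .$$

Hence $|\phi_j(x)|\le\exp\{-x^2/2+\psi(x)\}$, where $\psi(x)=\min(x^2/2,\kappa'x^4/6)$. With $z\sim\mathrm N(0,G)$ and $w\sim\mathrm N(0,G(I+G)^{-1})$,

$$\mathsf Ee^{-\eta'G\eta/2}=\mathsf E\prod_j\phi_j(z_j)\le\det(I+G)^{-1/2}\,\mathsf E\exp\Big\{\sum_j\psi(w_j)\Big\}.$$

The function $\sqrt\psi$ is $\sqrt2$-Lipschitz. So $\{\sum_j\psi(w_j)\}^{1/2}$ is a $\frac12$-Lipschitz function of a standard Gaussian vector. By (R2), the last expectation is at most $\exp(\kappa'\sum_jG_{jj}^2)$. Since $\log\det(I+G)\ge\operatorname{tr}G-\|G\|_F^2/2$, (8) follows.

(c) A bound of this type is also given by Rudelson and Vershynin (2015), and we derive it from (R1). Assume $s_l>0$, since otherwise there is nothing to prove. Let $v_i$ be orthonormal eigenvectors corresponding to the $s_i$. Put $a_i=\min(s_i,s_l)$ and $N^2=\sum_ia_i^2$, so that $N$ is the left side in (c).

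Assign the indices in order, each to the currently lightest of $l$ groups $I_1,\dots,I_l$, where $i$ has weight $a_i^2$. The final weights are at least $s_l^2$ and differ by at most $s_l^2$. Each is therefore at least $N^2/(2l)$.

With independent random signs $\chi_i$, put $u_k=\sum_{i\in I_k}\chi_ia_iv_i$. These vectors are orthogonal, and $\|Ag\|^2\ge\mathsf E_\chi\sum_k(u_k'g)^2$. For fixed signs, the vector $(u_k'g/\|u_k\|)_{k\le l}$ is an orthogonal projection of $\varepsilon$. Jensen's inequality and (R1) give, for $y>0$,

$$\mathsf Ee^{-y\|Ag\|^2}\le C^l\{2\pi l/(yN^2)\}^{l/2}.$$

Taking $y=l/(xN)^2$ gives $\mathsf P(\|Ag\|\le xN)\le(Cx)^l$ for all $x>0$, which is the claim. ∎

## Appendix B: Proof of Proposition 4.1

We prove the result for $\|\Delta\|_F\le\tau$, with constants free of $\tau$. Letting $\tau\to\infty$ then gives the proposition. We may assume $\mathcal L\ne\{0\}$.

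Put $\rho(E)^2=\sum_i\min\{s_i(E)^2,1\}$. For $R,\Lambda\in\{1,2,4,\dots\}$, define

$$\mathcal D(R,\Lambda)=\{\Delta\in\mathcal L:\ \|\Delta\|_F\le\tau,\ I+\Delta\succeq\Lambda^{-1}I,\ \rho(E)\le R\}.$$

**Step 1: a decomposition.** Let $\mathcal S_R$ be the set of $\Delta\in\mathcal L$ with $\|\Delta\|_F\le\tau$ and $\sum_i\min\{s_i(\Delta)^2,1\}\le4R^2$. It is compact and spans $\mathcal L$. An eigenvalue $x$ of $\Delta$ corresponds to the eigenvalue $-x/(1+x)$ of $E$, so $\mathcal D(R,\Lambda)\subseteq\mathcal S_R$.

We use the exchange argument for volumetric spanners (Bhaskara et al. 2023). Choose $\Delta_1,\dots,\Delta_{2q}\in\mathcal S_R$, with repetitions allowed, to maximize the determinant of the operator $\mathcal M=\sum_k\Delta_k\otimes\Delta_k$ on $\mathcal L$. Put $\ell(\Delta)=\langle\Delta,\mathcal M^{-1}\Delta\rangle$.

The numbers $\ell(\Delta_k)$ sum to $\dim\mathcal L\le q$, so one of them is at most $1/2$. Replacing that $\Delta_k$ by any $\Delta\in\mathcal S_R$ multiplies the determinant by at least $\{1-\ell(\Delta_k)\}\{1+\ell(\Delta)\}$. By maximality, $\ell(\Delta)\le1$. Thus every $\Delta\in\mathcal S_R$ can be written as

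$$\Delta=\sum_kc_k\Delta_k,\qquad c_k=\langle\Delta_k,\mathcal M^{-1}\Delta\rangle,\qquad\|c\|\le1 .$$

Split $\Delta_k=A_k+B_k$, where $A_k$ carries the eigenvalues of modulus above one. Then $\operatorname{rank}A_k\le4R^2$ and $\|B_k\|_F\le2R$. Let $U$ be the sum of the ranges of the $A_k$. Its dimension is at most $N=8qR^2$. Let $P$ be the orthogonal projection onto $U$, and let $P^\perp=I-P$.

Write $A(c)=\sum_kc_kA_k$ and $B(c)=\sum_kc_kB_k$, so that $\|B(c)\|_F\le3\sqrt qR\|c\|$. Put

$$J=P-B(c)P^\perp,\qquad H=P+P^\perp B(c)P^\perp,\qquad G=J'MJ\succeq0 .$$

Every vector satisfies $x=(I+\Delta)P^\perp x+Jx$. Substituting this in $x'Mx$ gives

$$E=G-H,\qquad\|H\|_F\le C\sqrt qR. \tag{9}$$

The point of (9) is that $H$ ranges over a fixed low-dimensional space, while $G$ needs only a lower tail bound.

**Step 2: the low-dimensional part.** Define the random norm $[A]=\|A\|_F+\|Ag\|+|\mathcal Q(A)|$. By the Cauchy–Schwarz inequality,

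$$[A_1'WA_2]\le C[A_1]\,\|W\|\,[A_2]$$

for all square matrices $A_1,A_2,W$. By Lemma A.1(a) and Markov's inequality, the bound

$$[P]^2+\sum_k[B_kP^\perp]^2+\sum_k[P^\perp B_kP^\perp]^2\le L_R^2:=CqR^2(m+\log_2^2R) \tag{10}$$

fails with probability at most $1/(m+\log_2^2R)$. Summing over $R$, it holds for all $R$ with probability at least $1-3m^{-1/2}$. We work on this event.

There $[J],[H]\le2L_R$, and both $J$ and $H$ are $L_R$-Lipschitz functions of $c$ in the norm $[\cdot]$. By (9), any $\Delta,\tilde\Delta\in\mathcal D(R,\Lambda)$ satisfy

$$[E-\tilde E]\le CL_R^2\big(\Lambda\|c-\tilde c\|+\|M-\tilde M\|\big). \tag{11}$$

**Step 3: a net whose size does not depend on $n$.** Let $\eta=C^{-1}(mR\Lambda)^{-5}$, with $C$ large. Partition the unit ball of $\mathbb R^{2q}$ into at most $(C/\eta)^{2q}$ cells of diameter at most $\eta$. In each cell that contains the coefficient vector of a member of $\mathcal D(R,\Lambda)$, fix one such member. Call its coefficient vector $c_0$ and its inverse $M_0$.

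For any member with coefficient vector $c$ in the same cell, put

$$M^\circ(c)=\{I+A(c)+B(c_0)\}^{-1}.$$

Since $\|B(c-c_0)\|\le3\sqrt qR\eta\le1/(2\Lambda)$, we have

$$0\prec M^\circ\preceq2\Lambda I,\qquad\|M-M^\circ\|\le6\sqrt qR\Lambda^2\eta .$$

The symmetric matrix $M^\circ-M_0=M_0A(c_0-c)M^\circ$ has its range in the fixed space $M_0U$. It is therefore determined by at most $N^2$ entries in an orthonormal basis of that space, each lying in $[-2\Lambda,2\Lambda]$.

In a basis adapted to $U$, at most $N$ rows of $I+A(c)+B(c_0)$ depend on $c$. By Cramer's rule, each of the entries above is a ratio of polynomials in $c$ of degree at most $N$, with positive denominator. Their positions relative to a grid of mesh $\eta/N$ are thus determined by the signs of at most $N^2(4\Lambda N/\eta+2)$ polynomials of degree at most $N$.

Keep one member for each cell and each sign pattern that occurs. By (R3), this gives a deterministic subset of $\mathcal D(R,\Lambda)$ with at most $(mR\Lambda)^{C_2q}$ elements, where $C_2$ depends only on $\kappa$. Two members with the same cell and pattern have $\|M^\circ-\tilde M^\circ\|\le\eta$, and hence $\|M-\tilde M\|\le13\sqrt qR\Lambda^2\eta$. Since $L_R^2\le Cm^2R^4$, (11) shows that every $\Delta\in\mathcal D(R,\Lambda)$ has a net point $\tilde\Delta$ with

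$$[E-\tilde E]\le1. \tag{12}$$

**Step 4: bounds on the net.** Put $t=m+\lceil(C_2+1)q\log(mR\Lambda)\rceil$. For a net point, let $\tilde G_t$ be $\tilde G$ with its $t$ largest eigenvalues set to zero. Apply Lemma A.1(b) to $\tilde G_t$, and Lemma A.1(c) to $\tilde E$ with $l=m$ and with $l=t$. All these bounds hold, for all net points and all $(R,\Lambda)$, except with probability at most $\sum_{R,\Lambda}3e^{-m}/(R\Lambda)=12e^{-m}$.

Now take any $\Delta$. Let $R$ and $\Lambda$ be the smallest powers of two with $R\ge\max\{1,\rho(E)\}$ and $\Lambda\ge\lambda$. Let $\tilde\Delta$ be as in (12), so that $\|\tilde Eg\|\le\omega+1$. Since $s_1(\tilde E)\le\Lambda$, we obtain

$$K:=\sum_{i\le t}s_i(\tilde E)\le m\Lambda+\frac{Cte^{t/m}}{\sqrt m}(\omega+1),\qquad T:=\Big(\sum_{i>t}s_i(\tilde E)^2\Big)^{1/2}\le C(\omega+1). \tag{13}$$

By (9),

$$\operatorname{tr}\tilde E-g'\tilde Eg=-\mathcal Q(\tilde G)+\mathcal Q(\tilde H)-\operatorname{tr}\{\tilde E(\Sigma-I)\}.$$

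The second term is at most $2L_R$ and the third is at most $CK+T\sqrt D$.

For the first term, note that $\tilde G=\tilde E+\tilde H$. The Eckart–Young theorem and the triangle inequality for Ky Fan norms give

$$\|\tilde G_t\|_F\le T+\|\tilde H\|_F,\qquad\operatorname{tr}(\tilde G-\tilde G_t)\le K+\sqrt t\,\|\tilde H\|_F .$$

As $\tilde G-\tilde G_t\succeq0$, we have $-\mathcal Q(\tilde G-\tilde G_t)\le C\operatorname{tr}(\tilde G-\tilde G_t)$. Also $-\mathcal Q(\tilde G_t)\le C\sqrt t\,\|\tilde G_t\|_F$. Passing from $\tilde E$ to $E$ costs at most $1+\sqrt D$, by (12). Therefore

$$\operatorname{tr}E-g'Eg\le C\big\{K+(\sqrt t+\sqrt D)(\omega+1)+\sqrt{tq}\,R+L_R\big\}. \tag{14}$$

By the Hoffman–Wielandt inequality, $\rho$ and $\Phi^{1/2}$ are 1-Lipschitz in the Frobenius norm. Hence

$$\rho(E)\le\sqrt t+T+1,\qquad\Phi(E)\le2(2K+T^2)+2. \tag{15}$$

**Step 5: removing $R$ and $\Lambda$.** Put

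$$\Omega=\omega^2+m\lambda+mq,\qquad\xi=(C_2+1)q/m+2/\sqrt m,\qquad\theta=(R\Lambda)^\xi\ge1 .$$

If the constant in $m\ge Cq\log(2q)$ is large enough, then $\xi\le1/16$ and $\xi\log m\le1$. It follows that $t/m\le3+\log\theta$ and $\log_2R\le\sqrt m\log\theta$. Thus

$$t\le Cm\theta,\qquad e^{t/m}\le C\theta,\qquad L_R\le C\sqrt{mq\theta}\,R .$$

By (13) and (15), $R\le C(\sqrt{m\theta}+\omega)\le C\sqrt{\theta\Omega}$. Also $\Lambda\le2\Omega$. So $\theta\le(C\theta^{1/2}\Omega^{3/2})^\xi$, which implies $\theta\le C\Omega^{2\xi}$. Since $(mq)^{2\xi}\le m^{4\xi}\le e^4$, we conclude that

$$\theta\le C\{\Omega/(mq)\}^{1/8}.$$

In particular $m\theta\le C\Omega$, and so $R\le C\sqrt\Omega$. Now (13) gives

$$K\le2m\lambda+C\sqrt m\,\theta^2\sqrt\Omega\le2m\lambda+C(mq)^{1/4}\Omega^{3/4}\le C\Omega .$$

With (15), this proves (6). Substituting the same bounds in (14) gives

$$\operatorname{tr}E-g'Eg\le C\big\{m\lambda+(mq)^{1/4}\Omega^{3/4}+\sqrt{D\Omega}\big\}\le\tfrac12\Omega+C(m\lambda+mq+D),$$

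by Young's inequality. This proves (5). ∎

## Appendix C: Proof of Theorem 4.2(a)

The idea is that inactive pathways can be combined in exponentially many ways. One combination explains the strong part of the true signal almost exactly, while leaving some directions uncovered. Those directions then hold the true weight near zero, and the weak part of the signal is lost.

**The design.** Put $n_0=\lceil4\alpha\rceil$, $\ell=\lfloor(q-1)/(3n_0)\rfloor$ and $\mu=2^\ell$. For small $c$ and large $q$ we have $\ell\ge q/(20\alpha)$ and $\mu\ge q^{100}$. Assume $\gamma\le1/\mu$.

For each $i\le n_0$, take a block of coordinates with orthonormal basis $e_{i0},\dots,e_{i\ell}$. Let $\Pi_i$ project onto the span of $e_{i1},\dots,e_{i\ell}$.

For $i\le n_0$, $1\le j\le\ell$ and $z\in\{-1,0,1\}$, create an inactive pathway with

$$K_{ijz}=x_{ijz}x_{ijz}'+\Pi_{ijz},\qquad x_{ijz}=e_{ij}-ze_{i0}.$$

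Here $\Pi_{ijz}$ projects onto a private block of $q^{10}$ further coordinates.

Create one active pathway, with true weight one and matrix $K_\star=\mu\sum_i\Pi_i+\Pi_\star$. Here $\Pi_\star$ projects onto a further block of dimension $n_\star=\lceil\sqrt\mu\rceil$.

All these matrices arise from disjoint groups of columns. Any remaining pathways are inactive single genes on their own coordinates. They decouple from the rest, and we ignore them.

Write $y_{ij}=e_{ij}'Y$. With probability at least $1-C/q$, the following all hold:

* $|y_{i0}|\le q$, and $\sqrt\mu/q^2\le|y_{ij}|\le q\sqrt\mu$ for $j\ge1$;
* $\|\Pi_{ijz}Y\|^2\le2q^{10}$ for every inactive pathway;
* $n_\star\le\|\Pi_\star Y\|^2\le4n_\star$.

Two of the $2^\ell$ subset sums of $y_{i1},\dots,y_{i\ell}$ differ by at most $\ell q\sqrt\mu/(\mu-1)\le1$. So there is a nonzero $z_i\in\{-1,0,1\}^\ell$ with $|\sum_jz_{ij}y_{ij}|\le1$. Call the pathways $(i,j,z_{ij})$ *on*, and the other inactive pathways *off*.

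Let $X_i$ have the columns $x_{ij}:=x_{ijz_{ij}}$, and let $v_i=(y_{ij})_{j\ge1}$. Block $i$ of $Y$ equals

$$X_iv_i+\delta_ie_{i0},\qquad\delta_i=y_{i0}+\sum_jz_{ij}y_{ij},\qquad|\delta_i|\le2q .$$

Consider the closed region

$$\mathcal R=\{b\ge0:\ b_k\ge\mu^{3/4}\text{ if }k\text{ is on},\ \ b_k\le3\text{ if }k\text{ is off},\ \ b_\star\le q^{10}/\mu\}.$$

By coercivity, $F$ attains its minimum over $\mathcal R$. We show that none of the three kinds of constraint is active there.

**Residuals.** For $b\in\mathcal R$, the matrix $V(b)$ is block diagonal. Its block $i$ is $V_i=X_iD_iX_i'+R_i$. Here $D_i\succeq\mu^{3/4}I$ is the diagonal matrix of on-weights, and

$$I\preceq R_i\preceq(1+12\ell)I+b_\star\mu\Pi_i\preceq2q^{10}I .$$

Since $X_i'X_i\succeq I$, the matrix $S_i=X_i'R_i^{-1}X_i$ has $\|S_i^{-1}\|\le2q^{10}$. The identity $V_i^{-1}X_i=R_i^{-1}X_iS_i^{-1}(S_i^{-1}+D_i)^{-1}$ then gives

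$$\|V_i^{-1}X_iv_i\|\le q\cdot2q^{10}\cdot\mu^{-3/4}\cdot q^2\sqrt\mu\le q^{-10}. \tag{16}$$

So block $i$ of $u=V(b)^{-1}Y$ satisfies $\|u_i\|\le3q$.

**An off pathway with $b_k=3$.** By (3), for large $q$,

$$b_k\partial_kF\ge\tfrac34q^{10}-\tfrac38q^{10}-54q^2-\nu>0 .$$

**An on pathway with $b_k=\mu^{3/4}$.** Coordinate $j$ of $V_iu_i$ shows that $b_kx_{ij}'u_i=y_{ij}-(R_iu_i)_j$. Since $\|R_iu_i\|\le6q^{11}$, this has modulus at least $|y_{ij}|/2$. Hence

$$b_ku'K_ku\ge\mu^{1/4}/(4q^4)\ge q^{21}/4 .$$

The positive terms in (3) sum to at most $q^{10}+2$. So $\partial_kF<0$.

**The active pathway with $b_\star=q^{10}/\mu$.** The vector $w_i=e_{i0}+\sum_jz_{ij}e_{ij}$ is orthogonal to the columns of $X_i$, and $\|w_i\|^2\le2\|z_i\|^2$. So $w_i'V_iw_i\le(q^{10}+26\ell)\|z_i\|^2$. Since $V_i^{-1}\succeq w_iw_i'/(w_i'V_iw_i)$,

$$b_\star\operatorname{tr}\{V(b)^{-1}K_\star\}\ge\sum_i\frac{q^{10}\|z_i\|^2}{w_i'V_iw_i}\ge\frac{n_0}2\ge\nu+2 .$$

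Next choose $j$ with $z_{ij}\ne0$, so that $e_{i0}=\pm(e_{ij}-x_{ij})$. Both $e_{ij}'V_i^{-1}e_{ij}$ and $x_{ij}'V_i^{-1}x_{ij}$ are at most $q^{-10}$. Hence $e_{i0}'V_i^{-1}e_{i0}\le4q^{-10}$. Using (16) and $q^{10}\Pi_i\preceq V_i$,

$$b_\star u'K_\star u\le\sum_i\big(2q^{-10}+2\delta_i^2\,e_{i0}'V_i^{-1}e_{i0}\big)+4n_\star q^{10}/\mu\le1 .$$

By (3), $\partial_\star F>0$.

In each of the three cases, moving the weight into the interior of $\mathcal R$ lowers $F$. So the minimizer over $\mathcal R$ has none of these constraints active, and it is a mode.

On the range of $\Pi_\star$, the oracle fit is $\Pi_\star Y/2$. The fit at this mode is $\Pi_\star Y\,b_\star/(1+b_\star)$, with $b_\star\le1/4$. Therefore

$$\mathrm{Reg}(b)\ge\|\Pi_\star Y\|^2/16\ge2^{\ell/2}/16\ge\exp(cq/\alpha)$$

for small $c$. ∎
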